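# Reusing Hessian Sketches: Optimal Gradient Complexity for Randomized Subspace Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized subspace Newton methods draw a Hessian sketch at every iteration and then discard it. We determine how many gradients are needed if a few sketches are kept instead. Consider an $n$-dimensional Hessian with $r$ large eigenvalues and a well-conditioned tail. After $j$ batches of $O(r)$ Hessian-vector products, $\widetilde O((n/r)^{1/(8j)})$ further operations of gradient cost suffice for a Newton step. This halves the best previous exponent. With entry-wise access, $\widetilde O(r^2)$ entries and $\widetilde O((n/r)^{1/4})$ such operations suffice. Our main result is a matching lower bound: when $r$ is not too small, no randomized adaptive algorithm improves either exponent, where entries are measured by the principal block containing them. The proof uses Hamiltonian Monte Carlo to simulate a wide Hessian sketch while querying a hidden hard matrix only a few times.

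## 1 Introduction

An iteration of randomized subspace regularized Newton (Fuji et al., 2025) evaluates a gradient and a reduced Hessian $SHS^\top$. Anonymous (2027) accelerates this method. With subspaces of dimension about $r$, the resulting Acc-RSRN needs $\widetilde O(n\sqrt{\bar\kappa_{r,1}}/r)$ local iterations, where

$$\bar\kappa_{r,q}=\Big(\frac1{n-r}\sum_{i>r}(\lambda_i/\lambda_n)^q\Big)^{1/q}$$

and $\lambda_1\ge\dots\ge\lambda_n>0$ are the eigenvalues of $H$. Each iteration uses either a batch of Hessian-vector products or a block of entries. In the second case the whole run reads $\widetilde O(nr\sqrt{\bar\kappa_{r,1}})$ entries.

On entering its local phase, Acc-RSRN freezes its ridge, sampling law and momentum coefficients. It does not freeze the sketch, since steps confined to one subspace cannot converge. However, a stored sketch could be used in other ways. We therefore ask:

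*If the sketch is frozen too, how many gradients does local convergence require?*

We count gradients and single products $v\mapsto Hv$ alike, and call both *products*. They are interchangeable for quadratics, and automatic differentiation gives them comparable cost in general (Pearlmutter, 1994).

**Our results: Matching upper and lower bounds.** The answer depends on the *depth* $p$ of the stored information. A reduced Hessian contributes one to the depth, and each batch of Hessian-vector products contributes two. With sketches of width $O(r)$, a Newton step costs

$$\widetilde O\Big((n/r)^{1/(4p)}\sqrt{\bar\kappa_{r,2p}}\Big)\tag{1.1}$$

products (Theorems 3.2 and 3.3). Depth one can be implemented with $\widetilde O(r^2)$ entries, with no incoherence assumption (Theorem 3.4). For every fixed $p$, the exponent $1/(4p)$ is optimal once $r\ge n^{1/(2p+1)}$ (Theorem 4.1).

The table compares the guarantees when $\lambda_{r+1}/\lambda_n=O(1)$. Logarithms are omitted, and batches have width $O(r)$.

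| Method | Hessian information | Products |
|---|---|---|
| Acc-RSRN | $n/r$ batches, or $nr$ entries | $n/r$ |
| Nyström preconditioning (Frangella et al., 2023; Musco & Musco, 2017) | one batch, or $nr$ entries | $(n/r)^{1/2}$ |
| RandRAND (Balabanov et al., 2025) | $j$ batches | $(n/r)^{1/(4j)}$ |
| Theorem 3.3 | $j$ batches | $(n/r)^{1/(8j)}$ |
| Theorem 3.4 | $r^2$ entries | $(n/r)^{1/4}$ |
| Theorem 3.4, cutoff $\sqrt{nr}$ | $nr$ entries | $(n/r)^{1/8}$ |

**Why a new lower bound is needed.** Known lower bounds for linear systems charge for every product (Braverman et al., 2020; Dereziński et al., 2026). Conjugate gradients solves our problems with $O(r)$ sequential products, no more than one batch contains. Those bounds therefore say nothing once a batch is free. We must show that a sketch can be useless even when it is much wider than the entire ill-conditioned subspace.

**Additional related work.** Our solver follows the nested Woodbury scheme of Dereziński et al. (2025) and the basis-less form of RandRAND. At depth one with Gaussian sketches, the upper bound is essentially contained in those constructions. The new upper-bound ingredients are the entry-wise construction and the use of $j$ batches to sketch $H^{2j}$, an instance of the moment doubling familiar from the Lanczos method. The quantities $\bar\kappa_{r,q}$ come from Dereziński & Sidford (2025). Musco & Woodruff (2017) use blocks of side about $\sqrt{nr}$ for low-rank approximation. We estimate sampling scores by random probes, as in Spielman & Srivastava (2011), along a decreasing sequence of ridges, as in Rudi et al. (2018).

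Lower bounds for detecting or recovering planted spikes appear in Li & Woodruff (2016), Simchowitz et al. (2018) and Kacham & Woodruff (2023). They do not bound the cost of a subsequent solve. Our rotation arguments are close to the block Krylov reduction of Chewi et al. (2024) and to lazy Haar sampling (Lu, 2021). From the sampling literature we borrow Hamiltonian Monte Carlo (Duane et al., 1987), its coupling by shared momenta (Mangoubi & Smith, 2021), and its approximation by Picard iteration (Lee et al., 2018).

**Notation.** Matrix norms are spectral unless marked $F$, and $\|x\|_W^2=x^\top Wx$. We write $Z\in[a,b]W$ if $Z$ is symmetric and $aW\preceq Z\preceq bW$. The symbol $\widetilde O$ hides logarithms of $n$ and $\lambda_1/\lambda_n$. A GOE matrix is symmetric with density proportional to $\exp(-\|G\|_F^2/4)$. Arithmetic is exact.

## 2 Newton Steps from a Frozen Sketch

We first define the access model, and then give the solver.

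**Definition 2.1 (Depth and width).** Let $j=\lfloor p/2\rfloor$. An algorithm of depth $p$ and width $s$ may request $j$ batches $V\mapsto HV$, each with at most $s$ columns. If $p$ is odd, it may afterwards name up to $s$ vectors $u_1,u_2,\dots$, one at a time, and receives all values $u_i^\top Hu_l$ among those named so far. It may request single products at any time. Its *cost* is the number of single products. All choices may be random and adaptive, and computation is unrestricted.

In particular, depth one includes reading an adaptively chosen principal block of order $s$.

**Embeddings and Chebyshev iteration.** For a matrix $F$ and $t>0$, put

$$W_t(F)=F^\top F+t^2I,\qquad d_t(F)=\operatorname{tr}\big(FW_t(F)^{-1}F^\top\big).$$

Call $R$ a *$t$-embedding for $F$* if $W_t(RF)\in[\frac12,\frac32]W_t(F)$.

Suppose $W\succ0$ and $Z\in[a,b]W^{-1}$ with $a>0$. Preconditioned Chebyshev iteration applies a fixed symmetric operator

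$$\operatorname{Cheb}(W,Z,\varepsilon)\in[1-\varepsilon,1+\varepsilon]W^{-1}$$

using $O(\sqrt{b/a}\log(2/\varepsilon))$ applications of $W$ and $Z$.

> **Algorithm 1** Frozen-sketch inverse
>
> **Require:** $0<h\le\lambda_n$, $L\ge\lambda_1$, $\tau>0$, accuracy $\varepsilon\in(0,1)$; sketches $S,R$ and the stored matrix $B=RH^pS^\top$.
>
> Put $t=\tau^p$, $F=H^pS^\top$, $J=H^{2p-1}+\tau^{2p-1}I$ and $\varepsilon_0=\frac16(1+L/\tau)^{-2p}$.
>
> 1. $Z_1=\operatorname{Cheb}(W_t(F),W_t(B)^{-1},\varepsilon_0)$
> 2. $Z_2=t^{-2}(I-FZ_1F^\top)$
> 3. $Z_3=\operatorname{Cheb}(H^{2p}+t^2I,Z_2,\varepsilon_0)$
> 4. $Z_4=\frac12(JZ_3+Z_3J)$
> 5. **return** $Z=\operatorname{Cheb}(H,Z_4,\varepsilon)$

Only the small matrix $W_t(B)$ is factored. The other operators, including $F$, are applied through single products with $H$.

## 3 Local Convergence with a Frozen Sketch

### 3.1 Assumptions and main convergence theorem

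Let $H=\nabla^2f(x_c)\succ0$ be the Hessian at a fixed anchor point. All Hessian queries are made there.

**Assumption 3.1 (Local objective).** The function $f$ is $C^2$, $\nabla f(x_\star)=0$, and $\nabla^2f(x)\in[\frac12,\frac32]H$ whenever $\|x-x_\star\|_H\le\|x_0-x_\star\|_H$.

**Theorem 3.2 (Local convergence).** *Suppose $S$ is a $t$-embedding for $H^p$ and $R$ is a $t$-embedding for $H^pS^\top$. Let $\ell=\log(2+L/\tau)$. Algorithm 1 returns $Z\in[1-\varepsilon,1+\varepsilon]H^{-1}$, and applying $Z$ costs*

$$O\big(p^3\ell^2\sqrt{1+\tau/h}\,\log(2/\varepsilon)\big)$$

*products. Under Assumption 3.1 and with $\varepsilon=1/6$, the iteration $x_{k+1}=x_k-Z\nabla f(x_k)$ satisfies*

$$\|x_k-x_\star\|_H\le(3/4)^k\|x_0-x_\star\|_H .$$

### 3.2 Spectral-tail rates under two Hessian access models

It remains to construct the embeddings. Fix $1\le r<n$ and $\delta\in(0,1/2)$, and suppose

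$$\tau^{2p}\ge\frac1r\sum_{i>r}\lambda_i^{2p}.\tag{3.1}$$

As in the analysis of Acc-RSRN, the scalar spectral bounds are inputs.

**Theorem 3.3 (Gaussian sketches).** *Under (3.1), Gaussian $S$ and $R$ with $O(r+\log(1/\delta))$ rows satisfy the hypotheses of Theorem 3.2 with probability at least $1-\delta$. The matrix $B$ can be computed at depth $p$ and width $O(r+\log(1/\delta))$.*

**Theorem 3.4 (Entry-wise access).** *Let $p=1$ and $\Lambda=\log(2n\ell/\delta)$. Under (3.1), with probability at least $1-\delta$, one can compute $S,R,B$ satisfying the hypotheses of Theorem 3.2 from $O(\ell^2\Lambda)$ products and $O(r^2\ell^2\Lambda^3)$ entries of $H$. These entries lie in a principal block of order $O(r\ell^2\Lambda^2)$.*

Appendix A contains the proofs. Taking $h=\lambda_n$ and equality in (3.1) gives (1.1).

**Comparison for general spectra.** At cutoff $2r$, the value $\tau=\frac1r\sum_{i>r}\lambda_i$ satisfies (3.1) for every $p$, because it is at least $\lambda_{2r}$. The cost is therefore always $\widetilde O(\sqrt{n\bar\kappa_{r,1}/r})$. Up to logarithms, it never exceeds the Nyström bound, and it improves on the iteration bound of Acc-RSRN by at least $\sqrt{n/r}$.

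## 4 A Matching Lower Bound

### 4.1 Problem class and main theorem

Let $\mathcal H(n,r,\beta)$ consist of the symmetric $n\times n$ matrices with $\lambda_n\ge1$, $\lambda_{r+1}\le\beta$ and $\lambda_1\le\beta n$. An algorithm *solves* this class if, for every member $H$ and every $b$, with probability at least $2/3$ it returns $x$ with

$$\|x-H^{-1}b\|_H\le\tfrac12\|H^{-1}b\|_H.\tag{4.1}$$

Equivalently, starting from zero, it reduces the optimality gap of $\frac12x^\top Hx-b^\top x$ by a factor of four.

**Theorem 4.1 (Lower bound at every depth).** *Fix $p\ge1$ and $0<\alpha<1/(4p)$. There is $c=c(p,\alpha)>0$ with the following property. If $1\le r\le s\le n^{1-\alpha}$ and $\beta\ge90$, then the cost $N$ of any algorithm of depth $p$ and width $s$ that solves $\mathcal H(n,r,\beta)$ satisfies*

$$N+1\ \ge\ c\,\min\Big\{\sqrt\beta\,(n/s)^{\frac1{4p}-\alpha},\ \sqrt r,\ \frac{\sqrt n}{\beta}\Big\}.$$

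For $s\ge Cr$, Theorems 3.2 and 3.3 with a cutoff proportional to $s$ give cost $O_p(\sqrt\beta\,(n/s)^{1/(4p)}\log^2n)$. Since $\alpha$ can be taken arbitrarily small, we obtain the following.

**Corollary 4.2 (Optimal exponent).** *Fix $p\ge1$, $\beta\ge90$ and $\alpha>0$. Suppose $Cr\le s\le n^{1-\alpha}$ and $r\ge(n/s)^{1/(2p)}$. As $n\to\infty$, the optimal cost at depth $p$ and width $s$ is*

$$(n/s)^{\frac1{4p}+o(1)}.$$

### 4.2 Outline of the analysis

**Step 1: A hard matrix with a known spectrum.** We construct a random matrix of order $O(k^2)$ whose eigenvalues are public, but whose linear systems need $k/2$ products. A shifted multiple $T$ of it is planted in a noisy bulk:

$$H=3I+\frac{Y}{\sqrt n},\qquad Y=G+\frac{XTX^\top}{\sqrt n}.\tag{4.2}$$

Here $G$ is GOE and $X$ is an independent standard Gaussian matrix.

**Step 2: Removing adaptivity from the sketch.** A random rotation reduces all free queries to block Lanczos data from a Gaussian start. The law of these data depends only on the spectrum of $T$, so they can be generated without querying $T$.

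**Step 3: Completing the instance.** Later answers must be consistent with the data already released, so we need to sample $X$ from its posterior. Suppose $\|T\|^p\sqrt{s/n}$ is polynomially small. After a change of variables, the posterior is a small quartic perturbation of a Gaussian. A constant number of Hamiltonian Monte Carlo steps then produces an accurate sample that is a bounded-degree matrix polynomial in $T$. Each product with $H$ can be answered using $O(1)$ products with $T$, and Step 1 applies.

Appendix B gives the details.

## 5 Conclusions

Stored Hessian information of depth $p$ yields the exponent $1/(4p)$, and in the range of Corollary 4.2 no algorithm does better. These are oracle bounds. They need not improve running time when a block of gradient coordinates is much cheaper than a full gradient. We leave open whether $\sqrt r$ in Theorem 4.1 can be replaced by $r$. We also leave open whether $s^2$ arbitrarily scattered entries can be more useful than a principal block of order $s$.

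## A Proofs for the Local Analysis

### A.1 Proof of Theorem 3.2

Write $W=H^{2p}+t^2I$.

*Lines 1 and 2.* Since $B=RF$, we have $W_t(B)^{-1}\in[\frac23,2]W_t(F)^{-1}$. Line 1 therefore takes $O(p\ell)$ iterations, each costing $O(p)$ products. The Woodbury identity gives

$$(FF^\top+t^2I)^{-1}=t^{-2}\big(I-FW_t(F)^{-1}F^\top\big).$$

As $\|FW_t(F)^{-1}F^\top\|\le1$, the operator $Z_2$ differs from this matrix by at most $\varepsilon_0/t^2\le1/(6\|W\|)$. The hypothesis on $S$ says that $FF^\top+t^2I\in[\frac12,\frac32]W$. Hence

$$Z_2\in[\tfrac12,3]\,W^{-1}.\tag{A.1}$$

*Lines 3 and 4.* By (A.1), line 3 takes $O(p\ell)$ iterations. For $x\ge0$,

$$1\le\frac{(x+\tau)(x^{2p-1}+\tau^{2p-1})}{x^{2p}+\tau^{2p}}\le2,$$

so $JW^{-1}\in[1,2](H+\tau I)^{-1}$. Moreover,

$$\|Z_4-JW^{-1}\|\le\frac{\varepsilon_0(L+\tau)^{2p-1}}{\tau^{2p}}=\frac1{6(L+\tau)}.$$

Thus $Z_4\in[\frac12,3](H+\tau I)^{-1}$, and applying $Z_4$ costs $O(p^3\ell^2)$ products.

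*Line 5.* It follows that $Z_4\in[\frac1{2(1+\tau/h)},3]H^{-1}$. The Chebyshev bound gives the stated accuracy and cost.

*The nonlinear iteration.* Suppose $\|x_k-x_\star\|_H\le\|x_0-x_\star\|_H$. Integrating the Hessian along the segment gives $\nabla f(x_k)=\widehat H(x_k-x_\star)$ with $\widehat H\in[\frac12,\frac32]H$. Put $Z'=H^{1/2}ZH^{1/2}$ and $H'=H^{-1/2}\widehat HH^{-1/2}$. The contraction factor in the $H$-norm is at most

$$\|I-Z'H'\|\le\|I-H'\|+\|I-Z'\|\,\|H'\|\le\tfrac12+\tfrac16\cdot\tfrac32=\tfrac34 .$$

Induction completes the proof. □

### A.2 Proof of Theorem 3.3

We use the following consequence of Koltchinskii & Lounici (2017). If $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le d$, the empirical covariance of $C(d+\log(2/\delta))$ independent $\mathcal N(0,\Sigma)$ vectors is within $1/2$ of $\Sigma$ in norm, with probability at least $1-\delta/2$.

Taking $\Sigma=W_t(F)^{-1/2}F^\top FW_t(F)^{-1/2}$ shows that a normalized Gaussian matrix with $C(d_t(F)+\log(2/\delta))$ rows is a $t$-embedding for $F$. By (3.1),

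$$d_t(H^p)\le r+t^{-2}\sum_{i>r}\lambda_i^{2p}\le2r.\tag{A.2}$$

This gives $S$. Conditional on $S$, the quantity $d_t(H^pS^\top)$ is at most the number of rows of $S$, which gives $R$.

The $j$ batches compute $H^j[S^\top,R^\top]$. If $p=2j$, then $B=(H^jR^\top)^\top(H^jS^\top)$. If $p=2j+1$, then $B=(H^jR^\top)^\top H(H^jS^\top)$, which is a block of one reduced Hessian. □

### A.3 Proof of Theorem 3.4

**Lemma A.1 (Sampling from products).** *Let $F$ have $n$ rows, let $d\ge\max\{1,d_u(F)\}$, and let $Z\in[\frac18,3]W_u(F)^{-1}$. Using $O(\log(n/\delta))$ applications of $F$, $F^\top$ and $Z$, one can sample a weighted row selector with $O(d\log(n/\delta))$ rows that is a $u$-embedding for $F$ with probability at least $1-\delta$.*

*Proof.* Write $W=W_u(F)$, and let $f_i^\top$ be the rows of $F$. For independent standard Gaussian vectors $g,g'$, coordinate $i$ of $FZ(F^\top g+ug')$ is centered Gaussian with variance

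$$f_i^\top ZWZf_i\in[\tfrac1{64},9]\,f_i^\top W^{-1}f_i.$$

Averaging the squares of $O(\log(n/\delta))$ copies estimates all the scores $f_i^\top W^{-1}f_i$ within constant factors, with probability at least $1-\delta/2$.

Draw $m$ rows independently with probabilities $\pi_i$ proportional to these estimates, and weight them by $(m\pi_i)^{-1/2}$. The matrices $W^{-1/2}f_if_i^\top W^{-1/2}/(m\pi_i)$ are positive semidefinite with norm $O(d/m)$. Their expectations sum to at most $I$, and they act on a space of dimension at most $n$. The matrix Bernstein inequality (Vershynin, 2018) bounds the deviation of their sum by $1/2$ when $m=Cd\log(n/\delta)$. □

Let $u_0$ be the smallest number $2^i\tau$, $i\ge0$, that is at least $L$. We process the ridges $u=u_0,u_0/2,\dots,\tau$, maintaining an operator $Z\in[\frac18,3]W_u(H)^{-1}$ that costs $O(\ell)$ products. Initially $Z=u_0^{-2}I$. Each stage has three steps.

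*Selecting columns.* By (A.2), $d_u(H)\le2r$. Lemma A.1 gives a $u$-embedding $S$ for $H$ with $O(r\Lambda)$ rows.

*Selecting rows.* Put $F=HS^\top$. It has $O(r\Lambda)$ columns, so $d_v(F)=O(r\Lambda)$ for all $v$. We apply Lemma A.1 to $F$ at $v=u_0,u_0/2,\dots,u$.

The embedding property of $S$ gives $\|F\|^2\le2u_0^2$, so $u_0^{-2}I$ is a valid first preconditioner. Given a $2v$-embedding $R$, read the entries of $RF=RHS^\top$. Then

$$W_{2v}(RF)^{-1}\in[\tfrac16,2]\,W_v(F)^{-1}$$

is a valid next preconditioner. We finish with a $u$-embedding $R$ having $O(r\Lambda^2)$ rows, and read $B=RHS^\top$.

*Halving the ridge.* Run lines 1 and 2 of Algorithm 1 with $u$ in place of $\tau$. By (A.1), $Z_2\in[\frac12,3]W_u(H)^{-1}$. Hence $Z_2\in[\frac18,3]W_{u/2}(H)^{-1}$, as the next stage requires.

There are $O(\ell)$ column selections, each costing $O(\ell\Lambda)$ products. There are $O(\ell^2)$ row selections, each costing $O(\Lambda)$ products and one block of size $O(r\Lambda^2)\times O(r\Lambda)$. Summing these costs and taking a union bound proves the theorem. □

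## B Proofs for the Lower Bound

We use *lazy sampling* of a Haar orthogonal matrix $Q$. Suppose $Q^\top$ has been revealed on a subspace $E$, with image $E'$. Conditionally, it is a uniformly random isometry from $E^\perp$ to $E'^\perp$. For an adaptively chosen $v$, we can therefore generate $Q^\top v$ by projecting a fresh standard Gaussian vector $g$ onto $E'^\perp$, rescaling it, and adding the known component. In particular,

$$Q^\top v\in E'+\operatorname{span}(g).\tag{B.1}$$

Products with $Q$ are generated symmetrically.

### B.1 A hard matrix with a known spectrum

Let $k\ge4$ be even, let $\mathcal L$ be the Laplacian of the cycle on $\{0,\dots,k-1\}$, and put $K_0=I+k^2\mathcal L$. Let $d=C_0k$ for a large absolute integer $C_0$.

**Lemma B.1.** *Let $K=\gamma Q(K_0\otimes I_d)Q^\top$, with $Q$ Haar and $\gamma>0$, and let $e$ be a fixed unit vector. If an algorithm makes $N<k/2$ products with $K$, then with probability at least $0.99$ its output $y$ satisfies*

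$$\|y-K^{-1}e\|_K\ge\tfrac9{13}\|K^{-1}e\|_K.$$

*Proof.* We may take $\gamma=1$. Reveal $Q$ lazily, starting with $Q^\top e=g_0/\|g_0\|$. Each query, and the output, uses one further Gaussian vector in (B.1). By induction,

$$\|g_0\|\,Q^\top y=\sum_{i=0}^{N+1}q_i(K_0\otimes I_d)\,g_i,$$

where the $g_i$ are independent standard Gaussian vectors and the $q_i$ are random polynomials of degree at most $N$.

Diagonalize $K_0$, with eigenvalues $\omega_1,\dots,\omega_k$. This splits $[g_0,\dots,g_{N+1}]$ into $k$ Gaussian blocks of size $d\times(N+2)$. For large $C_0$, all their singular values lie in $[0.9\sqrt d,1.1\sqrt d]$ with probability at least $0.99$. On this event, for every choice of the polynomials,

$$\frac{\|y-K^{-1}e\|_K^2}{\|K^{-1}e\|_K^2}\ge\Big(\frac9{11}\Big)^2\frac{\sum_l\omega_l(q_0(\omega_l)-\omega_l^{-1})^2}{\sum_l\omega_l^{-1}}=\Big(\frac9{11}\Big)^2\frac{\|z\|_{K_0}^2}{(K_0^{-1})_{00}}.$$

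Here $z$ is column $0$ of $q_0(K_0)-K_0^{-1}$, and the equality holds because $K_0$ is circulant.

Since $\deg q_0<k/2$, we have $z_{k/2}=-(K_0^{-1})_{k/2,0}$. By Cauchy–Schwarz, $z_{k/2}^2\le\|z\|_{K_0}^2(K_0^{-1})_{00}$. Finally,

$$0\preceq K_0^{-1}-\tfrac1k\mathbf 1\mathbf 1^\top\preceq k^{-2}\mathcal L^{+},\qquad\mathcal L^+_{ii}=\frac{k^2-1}{12k}.$$

Every entry of $K_0^{-1}$ thus lies in $[\frac{11}{12k},\frac{13}{12k}]$. The ratio of norms is at least $\frac9{11}\cdot\frac{11}{13}$. □

### B.2 Removing adaptivity from the sketch

Let $S$ be standard Gaussian with $(j+1)s$ rows, independent of $(H,b)$. Put $\mathcal K_a=\operatorname{range}[S^\top,HS^\top,\dots,H^aS^\top]$ and $\mathcal K_{-1}=\{0\}$. The *Krylov data* consist of $S$, the action of $H$ on $\mathcal K_{j-1}$ and, if $p$ is odd, the bilinear form of $H$ on $\mathcal K_j$.

**Lemma B.2.** *If an algorithm of depth $p$, width $s$ and cost $N$ solves $\mathcal H(n,r,\beta)$, then so does an algorithm that receives the Krylov data and makes $O_p(N+1)$ single products.*

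*Proof.* Run the given algorithm on $(QHQ^\top,Qb)$, sampling $Q$ lazily, and apply $Q^\top$ to its output. The class and criterion (4.1) are rotation invariant, so the success guarantee is preserved.

When (B.1) is applied to a batch column or to a vector $u_i$, use the next unused row of $S$ as $g$. Otherwise use private randomness. The transcript so far depends only on $H$, $b$ and the randomness already used, so the unused rows are indeed fresh.

After $a$ batches we maintain $E'\subseteq\mathcal K_a+\mathcal W$ for a known subspace $\mathcal W$, initially $\operatorname{span}(b)$.

- A single query costs one product. We add the pulled-back query and its image under $H$ to $\mathcal W$.
- The columns of batch $a+1\le j$ pull back into $\mathcal K_a+\mathcal W$. We multiply a basis of $\mathcal W$ by $H$, answer the batch, and replace $\mathcal W$ by $\mathcal W+H\mathcal W$.
- The vectors $u_i$ pull back into $\mathcal K_j+\mathcal W$. In this last stage we keep $H$ known on $\mathcal W$ as it grows. Together with the Krylov data, this determines the bilinear form on $\mathcal K_j+\mathcal W$.

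Throughout, $\dim\mathcal W\le2^j(2N+1)$, so the total cost is $O_p(N+1)$. □

### B.3 Simulating the planted instance

In this subsection $s$ denotes the number of rows of $S$, and constants may depend on $p$.

**Lemma B.3 (Simulation).** *Fix $p\ge1$ and $\eta>0$. Let $T$ be symmetric of order at most $s$, put $\theta=\max\{1,\|T\|\}$, and suppose*

$$\sigma:=\theta^p\sqrt{s/n}\le n^{-\eta},\qquad s\ge s_0(p,\eta).$$

*Given the spectrum of $T$, one can generate Krylov data and implicit matrices $\widehat X,\widehat H$ whose joint law is within total variation $0.01$ of that of the Krylov data, $X$ and $H$ in (4.2). Generating the data requires no access to $T$. Each application of $\widehat X$, $\widehat X^\top$ or $\widehat H$ requires $O_{p,\eta}(1)$ products with $T$.*

*Proof.* **The data.** Run block Lanczos on $Y$. Let $V_1$ be an orthonormal basis of $\operatorname{range}(S^\top)$. For $a\le j$, let $N_a$ project onto the orthogonal complement of $V_1,\dots,V_a$, and define $V_{a+1}$ and $B_a\succ0$ by the polar decomposition

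$$N_aYV_a=V_{a+1}B_a.$$

Complete the basis by a block $V_*$ determined by the preceding blocks. Put $X_a=V_a^\top X$ and $Y_{ab}=V_a^\top YV_b$.

Let $\mathcal D$ consist of $S$, the products $YV_a$ for $a\le j$ and, if $p$ is odd, $Y_{j+1,j+1}$. It determines the Krylov data. The observed blocks are those indexed by

$$\mathcal I=\{(a,b):1\le a,b\le j+1,\ a+b\le p+1\},$$

together with $Y_{a*}=0$ and its transpose for $a\le j$. Let $\Pi$ keep the observed blocks and zero the rest.

Since $X$ is invariant under right rotations, the law of $\mathcal D$ depends only on the spectrum of $T$. We generate it using a diagonal matrix with that spectrum.

**The posterior.** Given $X$, the data are adaptively chosen linear measurements of the Gaussian matrix $Y$. Successive Gaussian conditioning shows that the unobserved blocks of $G$ are fresh. It also shows that the density of $X$ given $\mathcal D$ is

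$$\pi(X)\propto\exp\Big(-\tfrac12\|X\|_F^2-\tfrac14\big\|\Pi(Y-XTX^\top/\sqrt n)\big\|_F^2\Big).\tag{B.2}$$

Change variables, with unit Jacobian, to

$$\Xi_1=X_1,\qquad\Xi_{a+1}=X_{a+1}-X_aT\quad(a\le j),\qquad\Xi_*=X_*.$$

Then $X_a=\sum_{i\le a}\Xi_iT^{a-i}$. Put $\Delta=X_*^\top X_*/n-I$ and $\widetilde Y_{ab}=Y_{ab}-\sqrt n\,I\,\mathbb 1_{|a-b|=1}$.

Expand the negative exponent of (B.2). The identity parts of the blocks $Y_{ab}$ contribute $-\sum_{a\le j}\langle X_{a+1},X_aT\rangle$. The blocks $(a,*)$ and $(*,a)$ contribute $\frac12\sum_{a\le j}\operatorname{tr}(X_aT(I+\Delta)TX_a^\top)$. Completing squares gives $\pi\propto\exp(-\frac12\|\Xi\|_F^2-\Psi(\Xi))$, where

$$\Psi=\frac14\sum_{(a,b)\in\mathcal I}\Big\|\widetilde Y_{ab}-\frac{X_aTX_b^\top}{\sqrt n}\Big\|_F^2+\frac12\sum_{a\le j}\operatorname{tr}(X_aT\Delta TX_a^\top).$$

**The typical region.** Define

$$\mathcal R(\rho)=\big\{\Xi:\ \|\Xi_a\|\le\rho\sqrt s\text{ for }a\le j+1,\ \ \|\Xi_*^\top\Xi_*-nI\|\le\rho\sqrt{ns}\big\}.$$

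We claim that, with probability at least $1-Ce^{-s}$,

$$\Xi\in\mathcal R(C)\qquad\text{and}\qquad\|\widetilde Y_{ab}\|\le C\sqrt s\ \text{ for }(a,b)\in\mathcal I.\tag{B.3}$$

Write $O(x)$ for a matrix of norm at most $Cx$. We use standard Gaussian bounds (Vershynin, 2018), each failing with probability at most $Ce^{-s}$. A GOE matrix of order $s$ is $O(\sqrt s)$. If $\Gamma$ is standard Gaussian with $n-O(s)$ rows, $A$ is independent of it, and both have at most $s$ columns, then

$$\Gamma^\top\Gamma=nI+O(\sqrt{ns}),\qquad\Gamma^\top A=O(\sqrt s\,\|A\|).\tag{B.4}$$

Thus $X^\top X=nI+O(\sqrt{ns})$ and $\Xi_1=O(\sqrt s)$.

Suppose $a\le j$ and $\Xi_1,\dots,\Xi_a=O(\sqrt s)$. Then $X_i=O(\theta^{i-1}\sqrt s)$ for $i\le a$. Since $\theta^{2a}s\le\sigma\sqrt{ns}$, we obtain $X^\top N_aX=nI+O(\sqrt{ns})$.

Given $X$ and the earlier measurements, $\Gamma_a=N_aGV_a$ is standard Gaussian in the range of $N_a$, and

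$$V_{a+1}B_a=\Gamma_a+N_aXTX_a^\top/\sqrt n.\tag{B.5}$$

Taking Gram matrices gives $B_a^2=nI+O(\sqrt{ns})$, so $\widetilde Y_{a+1,a}=B_a-\sqrt nI=O(\sqrt s)$. Transposing (B.5) and multiplying by $X$ gives

$$B_aX_{a+1}=\Gamma_a^\top X+X_aT\,\frac{X^\top N_aX}{\sqrt n}=B_aX_aT+O(\sqrt{ns}).$$

Hence $\Xi_{a+1}=O(\sqrt s)$, which closes the induction.

It follows that $X_*^\top X_*=X^\top X-\sum_{a\le j+1}X_a^\top X_a=nI+O(\sqrt{ns})$. For $(a,a)\in\mathcal I$, the block $Y_{aa}$ is a fresh GOE matrix plus $O(\theta^{2a-1}s/\sqrt n)=O(\sigma\sqrt s)$. Observed blocks with $|a-b|>1$ vanish. This proves (B.3).

**The perturbation is small.** Differentiation gives $\nabla_{\Xi_i}\Psi=\sum_{a=i}^{j+1}(\nabla_{X_a}\Psi)T^{a-i}$, with

$$\nabla_{X_a}\Psi=-\frac1{\sqrt n}\sum_{b:(a,b)\in\mathcal I}\Big(\widetilde Y_{ab}-\frac{X_aTX_b^\top}{\sqrt n}\Big)X_bT+\mathbb 1_{a\le j}\,X_aT\Delta T,$$

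and

$$\nabla_{\Xi_*}\Psi=\frac1nX_*\sum_{a\le j}TX_a^\top X_aT.$$

On $\mathcal R(\rho)$, for constant $\rho$, we have

$$X_a=O(\theta^{a-1}\sqrt s),\qquad X_*=O(\sqrt n),\qquad\Delta=O(\sqrt{s/n}).$$

Between two points $\Xi,\Xi'$ of this region, each of these factors changes by at most $C\|\Xi-\Xi'\|/\sqrt s$ times its displayed bound. Recall that $a+b-1\le p$ on $\mathcal I$, and that $2a\le p$ for $a\le j$. Multiplying the bounds, and telescoping for differences, we find that on the event (B.3),

$$\|\nabla\Psi(\Xi)\|\le C\sigma\sqrt s,\qquad\|\nabla\Psi(\Xi)-\nabla\Psi(\Xi')\|\le C\sigma\|\Xi-\Xi'\|\tag{B.6}$$

for all $\Xi,\Xi'\in\mathcal R(\rho)$.

**Hamiltonian Monte Carlo.** For a position $A$ and momentum $P$, the Hamiltonian trajectory for $\pi$ solves

$$\Xi(t)=A\cos t+P\sin t-\int_0^t\sin(t-u)\,\nabla\Psi(\Xi(u))\,du.\tag{B.7}$$

It exists for all time because the energy is coercive by (B.2). Put $\Phi(A,P)=\Xi(\pi/2)$. The flow preserves energy and volume. Therefore, if $A$ has the posterior law and $P$ is an independent standard Gaussian matrix, then $\Phi(A,P)$ has the posterior law.

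Let $m=\lceil6/\eta\rceil$. Let $\Phi_m(A,P)$ be the endpoint after $m$ Picard iterations of (B.7), started from $A\cos t+P\sin t$. Draw independent standard Gaussian matrices $P_0,\dots,P_m$, and compare two chains:

$$\Xi^0=\text{the true }\Xi,\quad\Xi^i=\Phi(\Xi^{i-1},P_i);\qquad\quad\widetilde\Xi^0=P_0,\quad\widetilde\Xi^i=\Phi_m(\widetilde\Xi^{i-1},P_i).$$

The first is used only in the analysis. The simulator runs the second.

By (B.3) and (B.4), with probability at least $1-Cme^{-s}$, the arcs

$$\Xi^0\cos t+P_1\sin t\qquad\text{and}\qquad P_{i-1}\cos t+P_i\sin t\quad(1\le i\le m)$$

all lie in $\mathcal R(C)$. Their $2\sqrt s$-neighborhoods lie in $\mathcal R(\rho)$ for a larger constant $\rho$. We work on this event.

Suppose $A$ is within $\sqrt s$ of the start of one of these arcs. By (B.6), the Picard map preserves the set of continuous paths within $2\sqrt s$ of that arc, and it contracts by $C\sigma$ in the supremum norm. Since $\cos(\pi/2)=0$, both $\Phi(A,P_i)$ and $\Phi_m(A,P_i)$ lie within $C\sigma\sqrt s$ of $P_i$, which is the start of the next arc. By induction, every trajectory of both chains stays in $\mathcal R(\rho)$, and

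$$\|\Phi(A,P_i)-\Phi_m(A,P_i)\|\le(C\sigma)^m\sqrt s.$$

Now subtract (B.7) for two such exact trajectories, with starts $A,A'$ and the same momentum. Their distance is at most $2\|A-A'\|$ at all times, and hence at most $C\sigma\|A-A'\|$ at time $\pi/2$.

The errors $\delta_i=\|\Xi^i-\widetilde\Xi^i\|$ consequently satisfy

$$\delta_1\le C\sigma\sqrt s,\qquad\delta_{i+1}\le C\sigma\delta_i+(C\sigma)^m\sqrt s,$$

so $\delta_m\le3(C\sigma)^m\sqrt s$. Convert $\Xi^m$ and $\widetilde\Xi^m$ back to matrices $X'$ and $\widetilde X$. Then $(\mathcal D,X')$ has exactly the law of $(\mathcal D,X)$. On our event, for large $n$,

$$\|X'-\widetilde X\|_F\le n^2(C\sigma)^m\le n^{-3}.$$

**Total variation.** Put $\widehat X=\widetilde X+n^{-2}P'$, with $P'$ a fresh standard Gaussian matrix. Comparing Gaussian shifts shows that $(\mathcal D,\widehat X)$ is within total variation $n^{-1}+Cme^{-s}$ of $(\mathcal D,X'+n^{-2}P')$.

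Translating a smooth density $\pi$ by $v$ changes it by at most $\frac12\mathbb E_\pi|\langle\nabla\log\pi,v\rangle|$ in total variation. By (B.2), $\nabla\log\pi(X)=-X+\Pi(G)XT/\sqrt n$. Its expected Frobenius norm is $O(n^{3/2})$, because $\|\Pi G\|_F\le\|G\|_F$ and $\theta\le\sqrt n$. Averaging over $P'$, the pair $(\mathcal D,X'+n^{-2}P')$ is within $O(n^{-1/2})$ of $(\mathcal D,X')$.

Finally, with a fresh GOE matrix $G'$, set

$$\widehat Y=\Pi Y+(\mathrm{Id}-\Pi)\big(G'+\widehat XT\widehat X^\top/\sqrt n\big),\qquad\widehat H=3I+\widehat Y/\sqrt n.$$

This applies the correct conditional law of $Y$ given $(\mathcal D,X)$, so it does not increase total variation. The total error is below $0.01$ when $s_0$ is large.

**Cost.** The gradient of $\Psi$ is a matrix polynomial, and the integrals in Picard iteration affect only scalar coefficients. Each block of $\widehat X$ is therefore a linear combination of $O_{p,\eta}(1)$ words of length $O_{p,\eta}(1)$. Their letters are $T$ and explicitly known matrices. Applying such a word, or its transpose, to a vector takes $O_{p,\eta}(1)$ products with $T$. The same holds for $\widehat H$, since $\Pi Y$ is known and $\Pi$ involves only $O_p(1)$ blocks. □

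### B.4 Proof of Theorem 4.1

Let $k$ be the largest even integer not exceeding $c_1$ times the minimum in the theorem, where $c_1$ is a small absolute constant. By decreasing $c$, we may assume that $k$ exceeds any constant depending on $p$ and $\alpha$. Then $s$ and $n$ are large as well. Take $K$ from Lemma B.1 with $\gamma=90/\beta\le1$. Its order $r_0=C_0k^2$ is at most $r$.

**The instance.** Let $M=3I+G/\sqrt n$ and $U=X/\sqrt n$, where $X$ is $n\times r_0$. Define

$$\phi(x)=\frac1{\min\{6,\max\{x,1/2\}\}},\qquad\mu=\mathbb E\,\tfrac1n\operatorname{tr}\phi(M)\in[\tfrac16,2].$$

Set $T=K-\mu^{-1}I$. Then (4.2) reads $H=M+UTU^\top$. We take $b=Ue$.

With probability $1-o(1)$, the spectrum of $M$ lies in $[\frac12,6]$, so $\phi(M)=M^{-1}$. By the Hoffman–Wielandt inequality, $\frac1n\operatorname{tr}\phi(M)$ is an $O(1/n)$-Lipschitz function of $G$ in Frobenius norm. Its standard deviation is thus $O(1/n)$.

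Put $\Sigma=U^\top M^{-1}U$. Conditional on $M$, apply the Hanson–Wright inequality over a net of the unit sphere in $\mathbb R^{r_0}$ (Vershynin, 2018). Together with the preceding estimates, this shows that with probability at least $0.99$,

$$\tfrac12I\preceq M\preceq6I,\qquad\|\Sigma-\mu I\|\le C\sqrt{r_0/n}.$$

Since $k\le c_1\sqrt n/\beta$, on this event we have $\|\Sigma^{-1}-\mu^{-1}I\|\le0.01\gamma$. As $K\succeq\gamma I$,

$$\widetilde K:=T+\Sigma^{-1}\in[0.99,1.01]K,\qquad\Sigma\succeq\tfrac17I.$$

**Membership in the class.** The eigenvalues of $M^{-1}H$ are $1$ and those of $\widetilde K\Sigma$. Hence $H\succeq\frac{0.99\gamma}7M\succeq\frac\gamma{15}I$. Interlacing gives $\lambda_{r+1}(H)\le6$. Also,

$$\theta\le6+5\gamma k^2\le7(n/s)^{\frac1{2p}-2\alpha},\tag{B.8}$$

and $\|U\|^2\le6\|\Sigma\|\le C$, so $\|H\|\le6n$. Therefore $(\beta/6)H\in\mathcal H(n,r,\beta)$. This known rescaling affects neither the queries nor (4.1).

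**A solution for $H$ gives one for $K$.** We have

$$H=(M-U\Sigma^{-1}U^\top)+U\widetilde KU^\top\succeq U\widetilde KU^\top,$$

because the term in parentheses is congruent to an orthogonal projector. Moreover, $HM^{-1}U=U\widetilde K\Sigma$, which gives $U^\top H^{-1}U=\widetilde K^{-1}$. If $x$ satisfies (4.1), then $y=U^\top x$ satisfies

$$\|y-\widetilde K^{-1}e\|_{\widetilde K}\le\|x-H^{-1}b\|_H\le\tfrac12\|\widetilde K^{-1}e\|_{\widetilde K}.$$

Comparing $\widetilde K$ with $K$ yields

$$\|y-K^{-1}e\|_K\le\frac{0.5+0.01}{0.99}\|K^{-1}e\|_K<\tfrac9{13}\|K^{-1}e\|_K.\tag{B.9}$$

**The reduction.** Convert the given algorithm by Lemma B.2, so that $S$ has $(j+1)s$ rows. By (B.8) and $s\le n^{1-\alpha}$,

$$\theta^p\sqrt{(j+1)s/n}\le C_p(n/s)^{-2p\alpha}\le n^{-\alpha^2}.$$

The spectrum of $T$ is deterministic, and a product with $T$ costs one product with $K$. Lemma B.3 therefore applies with $\eta=\alpha^2$.

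Run the converted algorithm on $\widehat H$ and $\widehat Xe/\sqrt n$, and return $y=\widehat X^\top x/\sqrt n$. This uses at most $C_{p,\alpha}(N+1)$ products with $K$. It achieves (B.9) with probability at least $2/3-0.02$. Lemma B.1 forces

$$C_{p,\alpha}(N+1)\ge k/2,$$

which proves the theorem. □
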